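# Lifted Inference Without Enumerating Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact lifted inference handles interchangeable random variables by summing over their histograms. Taghipour, Davis and Blockeel bounded its cost in the domain size $n$ by $n^{w_\# r_\#}$, where $w_\#$ and $r_\#$ are read from a first-order decomposition tree. Later algorithms lower this exponent for specially structured potentials. We lower it for arbitrary potentials, provided that the counted objects interact in pairs. The new exponent is $\frac{\omega}{2}\lceil w_\# r_\#/3\rceil+\varepsilon<0.396\,w_\# r_\#+1$, where $\omega$ is the exponent of matrix multiplication. This gives the same reduction in the worst-case exponent for 2-logvar models and for weighted model counting in two-variable logic. We also show that a restriction on the tree is needed: under the Strong Exponential Time Hypothesis, the best exponent valid uniformly for all liftable trees is $w_\#(r_\#-1)$.

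## 1 Introduction

A probabilistic logical model describes a large graphical model through a few parametrized factors, and lifted inference [9] works directly on this description. One of its main tools is counting [8], which replaces a sum over the joint states of interchangeable variables by a sum over their histograms. Counting makes inference polynomial in the domain size, but the degree of the polynomial can be large.

Taghipour, Davis and Blockeel [10] showed how to read this degree from a first-order decomposition tree (FO-dtree). Their Theorem 2 bounds the number of arithmetic operations of lifted variable elimination (LVE) by

$$O\big(n_T\cdot\log n\cdot\exp(w_g)\cdot n^{w_\# r_\#}\big),\tag{1}$$

where the last term bounds the number of histograms at a node. The same term governs the best-studied liftable class, the models with two logical variables per factor [2, 13, 14]. If an object can be in $p$ states, the standard algorithm for this class sums $\Theta(n^{p-1})$ terms.

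Subsequent work has reduced this cost by exploiting local structure, as in the cell graphs of van Bremen and Kuželka [12] and the boundary profile decompositions of Zheng et al. [18]. Both rely on coincidences among the interaction weights, and on generic weights they still visit every histogram. To our knowledge, no previous lifted algorithm reduces the exponent by a constant factor for arbitrary potentials.

This paper makes three contributions. First, we introduce a *join* operation on tables indexed by counts, and perform it on tables of size $M$ in time $O(M^{1.19})$. Second, we use it to replace $w_\# r_\#$ in (1) by $0.396\,w_\# r_\#+1$ for trees whose root is *pairwise*. The method also speeds up pairwise nodes inside other trees, and the steps of the algorithm in [18]. Third, we prove a conditional lower bound that excludes such an improvement for all liftable trees.

## 2 Background

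We write *logvar* and *randvar* for logical and random variables, and $[n]$ for $\{0,\dots,n-1\}$. We set $0^0=1$.

### 2.1 Parfactor models and FO-dtrees

A parametrized randvar (PRV) is an atom such as $F(X,Y)$, and stands for one finite-range randvar per grounding. A *parfactor* applies a rational-valued potential to every grounding of a list of PRVs. The partition function $Z$ is the product of all ground factors, summed over all assignments. We use the normal form of [10]: domains are equal or disjoint, and the logvars of a parfactor take distinct values. The largest domain size is $n$.

An FO-dtree recursively partitions the factors. Its *DPG nodes* (decompositions into partial groundings) replace logvars by representative objects, so that one child stands for many isomorphic subtrees. The *context* of a node consists of the randvars below it that also occur elsewhere in the tree. Its *cluster* also includes the randvars shared between its children, and the cluster of a leaf consists of all its randvars.

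The tree is *liftable* if every PRV in a cluster has at most one logvar. In the *counted* tree, the 1-logvar PRVs of a cluster that share a domain form a tuple, which is represented by its histogram. The parameters in (1) are:

- $n_T$, the number of nodes;
- $w_g$, the largest number of ground randvars in a cluster;
- $w_\#$, the largest number of counted tuples in a cluster;
- $r_\#$, the largest range size of a counted tuple.

The pair $(w_g,w_\#)$ is the *lifted width*. A tuple with $r$ values has $\binom{n+r-1}{r-1}$ histograms, so the proof of (1) in fact gives the exponent $w_\#(r_\#-1)$. We compare against this sharper value.

### 2.2 Measuring cost

The bound (1) ignores the length of the numbers involved, whereas we count bit operations. To compare the two, we scale the potentials to integers and compute modulo a given prime $\ell$ with $n^2\le\ell\le n^{O(1)}$. An arithmetic operation then takes polylogarithmic time. Exact values follow by Chinese remaindering.

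We fix $\omega$ with $2<\omega<2.372$ such that two $N\times N$ matrices of $b$-bit integers can be multiplied in time $N^\omega\,\mathrm{poly}(b,\log N)$ [16]. Throughout, $\varepsilon>0$ is an arbitrarily small constant.

## 3 Pairwise nodes and counting sums

Let $T$ be a node of a counted liftable FO-dtree. Treating the representative objects of its ancestors as constants turns the factors below $T$ into a model $G_T$ on the remaining objects. The *message* of $T$ is the product of these factors, summed over all randvars outside the context. The message of the root is $Z$.

**Definition 1 (Pairwise node).** $T$ is *pairwise* if

1. every parfactor of $G_T$ has at most two logvars, and
2. every PRV of $G_T$ with fewer than two logvars is in the cluster of $T$.

A *cell* is a joint value of the 1-logvar PRVs on one domain. A pairwise node has $p\le w_\# r_\#$ cells in total.

Fix the values of the context and of the ground randvars of $G_T$. The context splits each domain into *blocks* of objects with equal values, and each cell is compatible with one block. Let $\alpha_i$ be the product of the factors on a single object in cell $i$. For two objects in cells $i$ and $j$, let $r_{ij}$ be the product of the factors on that pair, summed over the randvars that mention both objects. Different pairs share no such randvar. Grouping assignments by their cell counts $k_i$ gives the standard *counting sum* [2]

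$$S=\prod_B n_B!\ \sum_{k}\ \prod_{i=1}^p\psi_i(k_i)\prod_{i<j}r_{ij}^{k_ik_j},\qquad \psi_i(k)=\frac{\alpha_i^{k}\,r_{ii}^{\binom k2}}{k!}.\tag{2}$$

Here the counts in each block $B$ must add up to its size $n_B$. A domain without 1-logvar PRVs contributes a known count, which we absorb into the $\psi_i$ and a constant factor.

An entry of the message is obtained by multiplying $S$ by the factors without logvars, and summing over the ground randvars outside the context.

**Example 1.** Consider $\phi(A(X),F(X,Y),A(Y))\mid X\neq Y$, where $A$ is a tuple of attributes with $p$ joint values. A DPG node on $\{X,Y\}$ gives a pairwise root with $w_\# r_\#=p$. No tree has a smaller value, since the randvars $A(x)$ form a clique and must share a cluster. $\Box$

## 4 Fast joins

For a matrix $R$ and count vectors $a,b$, write $R^{a,b}=\prod_{i,j}R_{ij}^{a_ib_j}$. This is how two groups of counts interact in (2).

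**Definition 2 (Join).** Let $A,B,C$ be $m\times m$ matrices and $f,g$ tables on $[n]^m$. Their *join* is the table

$$h(c)=\sum_{a,b\in[n]^m}f(a)\,g(b)\,A^{a,b}\,B^{c,a}\,C^{c,b},\qquad c\in[n]^m.$$

**Theorem 1.** *For fixed $m$, every join over $\mathbb F_\ell$ can be computed deterministically in time $O(n^{\omega m/2+\varepsilon})$.*

*Proof sketch.* Let $M=n^m$. We turn the interactions into complex bilinear phases, and the join into a convolution twisted by one such phase. A greedy search finds a generalized arithmetic progression, of size at least about $\sqrt M$, on which the twist is almost symmetric. A Fourier transform along this progression leaves products of matrices of dimension at most about $\sqrt M$. The full proof is in Appendix A. $\Box$

**Origins of the method.** Over a finite abelian group, it is classical that a twisted convolution decomposes into matrix products. Related facts underlie fast multiplication of differential operators [15] and the structure of tripartite stabilizer states [3]. Counts do not form a finite group, and the main work of our proof is to recover the decomposition approximately.

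We borrow the lifting to small primes from Kedlaya and Umans [6], and interpolation along a line from Lipton [7]. We also use nonuniform Fourier transforms [1] and elementary facts about Bohr sets and coverings [11].

## 5 Complexity of lifted inference

We now state the main result. Let $d(T)$ be the number of free counts in the context of $T$, that is, the sum of $r-1$ over the range sizes $r$ of its counted tuples.

**Theorem 2.** *The message of a pairwise node $T$ of a counted liftable FO-dtree can be computed modulo $\ell$, for arbitrary potentials, in deterministic time*

$$O\big(n_T\cdot n^{\,d(T)+\frac\omega2\lceil w_\# r_\#/3\rceil+\varepsilon}\big).$$

*In particular, if the root is pairwise, $Z$ can be computed modulo $\ell$ in time*

$$O\big(n_T\cdot n^{\,0.396\,w_\# r_\#+1}\big).$$

*The constants depend only on $\varepsilon$, the lifted width and the range sizes.*

*Proof sketch.* In each block of (2), we eliminate one count and introduce one interpolation variable. This removes the constraints without increasing the number of variables. We divide the variables into three groups and apply one join. The full proof is in Appendix B. $\Box$

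The form (2) applies to every 2-logvar model. After Skolemization, it also applies to weighted model counting for every sentence of two-variable logic [2, 14].

**Corollary 1.** *For a fixed 2-logvar model with $p$ cells, $Z$ can be computed exactly in $O(n^{2+\frac\omega2\lceil p/3\rceil+\varepsilon})$ bit operations. The same holds for the weighted model count of a fixed two-variable sentence with $p$ cells after Skolemization.*

The factor $n^2$ accounts for the length of the answer. Enumerating histograms incurs it too.

**Example 2.** With five Boolean attributes, Example 1 has $p=32$. The exponent per prime falls from $31$ to less than $13.1$. $\Box$

**Example 3.** Consider $\phi(S(Y),S(Y'),F(X,Y),F(X,Y'))\mid Y\ne Y'$, where $X$ has its own domain and $S$ and $F$ have six values each. This parfactor has three logvars, but the child of a DPG node on $X$ is pairwise. It has $36$ cells and five free counts in its context. The root has only $O(n^5)$ histograms, so the overall exponent falls from $35$ to less than $19.3$. $\Box$

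**Comparison to boundary profiles.** The algorithm of Zheng et al. [18] works with tables indexed by count vectors of total at most $n$. Each step combines tables of dimensions $d_1$ and $d_2$ into a table of dimension $d_3$:

$$F(k)=\sum_{\rho_1a+\rho_2b=k}F_1(a)\,F_2(b)\,R^{a,b}.$$

The linear maps $\rho_1,\rho_2$ add up groups of coordinates. The bound in [18] for this step has exponent $d_1+d_2$, which equals $p$ at the root when the $r_{ij}$ are distinct. Theorem 1 also helps in the structured case, where the dimensions are small.

**Corollary 2.** *This step can be performed modulo $\ell$ in time $O(n^{\frac\omega2\max(d_1,d_2,d_3)+\varepsilon})$.*

For tables of dimension at most $d$, the worst-case exponent thus falls from $2d$ to $1.19\,d$. The faster of the two methods can be chosen at each step.

**Comparison to general-purpose methods.** Once its constraints are removed, (2) is a pairwise model on $p$ variables with $O(n)$ values each. The triangle method of Williams [17] would evaluate it with exponent about $\omega p/3$. Splitting the variables into two halves and applying fast multipoint evaluation [6] would give about $p/2$. Our exponent, about $\omega p/6$, grows more slowly than both.

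## 6 Limits for general FO-dtrees

We use the Strong Exponential Time Hypothesis (SETH) [4] in its randomized form. It states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\eta)N})$.

**Theorem 3.** *Assume SETH, and fix $w\ge1$, $r\ge2$, $\varepsilon>0$ and $C$. No algorithm computes $Z$ modulo $\ell$ in time $O(n_T^C\cdot n^{w(r-1)-\varepsilon})$ for all counted liftable FO-dtrees with $w_g\le3$, $w_\#=w$ and $r_\#=r$.*

*Proof sketch.* Residues of the counts encode a truth assignment. Each clause is tested by a chain of Boolean ground randvars eliminated below the root, which condition 2 of Definition 1 forbids. The full proof is in Appendix C. $\Box$

## 7 Conclusion

The number of histograms is not a barrier for exact lifted inference. For pairwise interactions, the exponent given by the lifted width can be multiplied by $\omega/6$, up to rounding, whatever the potentials. For unrestricted trees, the number of histograms gives the optimal exponent under SETH.

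Two limitations remain. The constants in Theorem 1 are very large, so the improvement is asymptotic. Also, Theorem 3 treats the model as part of the input. It leaves open whether every fixed liftable model admits a similar speedup.

# Appendix

## A Proof of Theorem 1

### A.1 Conventions and tools

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\|x\|$ be the distance from $x$ to the nearest integer. For vectors, $|\cdot|$ and $\|\cdot\|$ take the maximum over coordinates. Hidden constants may depend on $\varepsilon$ and on dimensions, and $\tilde O$ also hides powers of $\log M$. We assume that the size parameter $M$ is large.

In A.1–A.3, table entries have magnitude $M^{O(1)}$, and coordinates and coefficients are rationals of $O(\log M)$ bits. To *compute* a complex table means to approximate it within $M^{-C}$, for any prescribed constant $C$. Each procedure composes a constant number of linear or bilinear maps with polynomially many, polynomially bounded coefficients. Hence $O(\log M)$ bits of precision suffice at each stage. Matrix products are performed exactly on rounded entries.

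**(T1) Small phases.** Let $\varphi$ be a quadratic polynomial with bounded coefficients in $O(1)$ bounded variables. Truncating the exponential series at order $O(\log M)$ replaces $e(\varphi)$ by a combination of $\tilde O(1)$ monomials.

**(T2) Arbitrary frequencies.** Let $y$ range over the integer vectors with $|y_j|<L_j$, and $\theta$ over a list of $K$ real vectors. The matrix $(e(\theta\cdot y))$, or its transpose, can be applied in time $\tilde O(K+\prod_j L_j)$. To do so, round each $\theta_j$ to a multiple of $1/(2L_j)$, expand the rounding error by (T1), and use one fast Fourier transform per monomial.

**(T3) Bohr sets.** A *Bohr set* $G$ is a set of integer vectors defined by $\rho$ constraints of the form $|\lambda(x)|\le b$ or $\|\lambda(x)\|\le b$, with $\lambda$ linear. The constraints include a bound on each coordinate. Let $G_\mu$ be the set obtained by multiplying all bounds by $\mu$. For positive integers $K$ and $L_j$:

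- $|G_{K\mu}|\le(2K)^\rho|G_\mu|$;
- adding constraints $\|\lambda_j(x)\|\le1/L_j$ divides $|G|$ by at most $2^\rho\prod_jL_j$.

For the first claim, cut the permitted range of each form into $2K$ equal intervals. For the second, halve each old range and cut the circle of $\lambda_j$ into $L_j$ equal arcs. In both cases, points that fall in the same parts have their differences in the smaller set.

**(T4) Covering.** Let $S,P,P'$ be finite subsets of an abelian group, with $P'\supseteq P-P$. Repeatedly pick an uncovered $s\in S$ and cover $s+P'$. The sets $s+P$ are disjoint, so at most $|S+P|/|P|$ translates are used.

### A.2 Twisted convolution

**Lemma 1.** *Let $G$ be a Bohr set with $O(1)$ constraints, given with a list of its $M$ elements. For any real bilinear form $\beta$ and tables $f,g$ on $G$, the table*

$$F(z'')=\sum_{z+z'=z''}f(z)\,g(z')\,e(\beta(z,z'))$$

*can be computed in time $O(M^{\omega/2+\varepsilon})$.*

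*Proof.* Let $\rho$ be the number of constraints, $\delta=\varepsilon/5$, and $\sigma(z,z')=\beta(z,z')-\beta(z',z)$. A *progression* is a set $\{\sum_{j\le t}y_jv_j: y_j\in[L_j]\}$ in which all these sums are distinct.

*Step 1: a progression on which $\sigma$ is small.* Starting from $\{0\}$, we build a progression $Y$ satisfying

$$v_j\in G_{1/L_j},\qquad \|\sigma(v_i,v_j)\|\le\frac1{L_iL_j}.\tag{3}$$

When $Y$ has $t$ generators, define the Bohr set

$$Y^\perp=\{z\in G:\ \|\sigma(z,v_j)\|\le1/L_j\text{ for all }j\le t\}.$$

If $|Y^\perp|\le M^\delta|Y|$, stop. Otherwise, set $L=\lfloor M^{\delta/(\rho+t+2)}\rfloor$. By (T3),

$$|(Y^\perp)_{1/L}|\ \ge\ \frac{|Y^\perp|}{(2L)^{\rho+t}}\ >\ \frac{L^2|Y|}{2^{\rho+t}}.$$

At most $L2^t|Y|$ integer vectors $v$ satisfy $sv\in Y-Y$ for some $1\le s<L$. For bounded $t$ and large $M$, some $v\in(Y^\perp)_{1/L}$ is therefore not among them. We find it in time $\tilde O(M)$ by marking the excluded vectors and scanning $G$. Adding $v$ with length $L$ gives a progression that again satisfies (3).

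To bound $t$, choose a constant $t_0$ with $\delta\sum_{j<t_0}1/(\rho+j+2)\ge2$. After $t_0$ additions we would have $|Y|=\Omega(M^2)$. But $Y\subseteq G_{t_0}$, which has size $O(M)$. So the process stops earlier.

At that point, (T3) gives $M/(2^\rho|Y|)\le|Y^\perp|\le M^\delta|Y|$. Hence $|Y|=\Omega(M^{(1-\delta)/2})$.

*Step 2: coordinates.* Continue adding generators by the same argument, with $G$ in place of $Y^\perp$ and no condition on $\sigma$. After $O(1)$ additions, we have a progression $P=X+Y\subseteq G_{O(1)}$ with $|P|\ge M^{1-\delta}$. Here $X$ is formed by the new generators $u_i$. Thus

$$|X||Y|=O(M),\qquad |X|=O(M^{(1+\delta)/2}).\tag{4}$$

By (T4), $O(M^\delta)$ translates of $P-P$ cover $G$. Split $f$ and $g$ into pieces supported on single translates, and treat the $O(M^{2\delta})$ pairs of pieces separately. Translating the arguments of $\beta$ adds only terms that can be absorbed into $f$ or $g$. We may therefore assume that both tables are supported on $P-P$.

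Identify $X$ and $Y$ with their boxes of coefficient vectors. For each point of $P-P$, choose one coefficient vector $(x,y)\in(X-X)\times(Y-Y)$. It suffices to convolve in these coordinates, and then add the outputs that represent the same point.

Subtracting a symmetric form $\tau$ from $\beta$ only rescales the inputs and outputs, because

$$2\tau(z,z')=\tau(z+z',z+z')-\tau(z,z)-\tau(z',z').$$

We can thus make the matrix of $\beta$ strictly upper triangular, with the $u_i$ listed first. Its remaining entries are the values of $\sigma$ on the generators. The phase becomes

$$\beta_0(x,x')+\xi(x)\cdot y'+\eta(y,y'),\qquad \xi_j(x)=\sum_i x_i\,\sigma(u_i,v_j),$$

where $\beta_0$ and $\eta$ are bilinear.

Reduce the coefficients of $\eta$ modulo $1$. By (3), it then has bounded coefficients in the variables $y_i/L_i$ and $y'_j/L_j$. Apply (T1) and absorb the monomials into $f$ and $g$. This leaves $\tilde O(1)$ convolutions with $\eta=0$.

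*Step 3: matrix products.* Let $\hat f(x,\theta)=\sum_yf(x,y)e(\theta\cdot y)$, and define $\hat g$ and $\hat F$ likewise. Then

$$\hat F(x'',\theta)=\sum_{x+x'=x''}\hat f(x,\theta)\,\hat g(x',\theta+\xi(x))\,e(\beta_0(x,x')).$$

Fix a *base frequency* $\theta_0$. For integer vectors $i,j,k$, substitute $\theta=\theta_0+\xi(i)$, $x=j-i$ and $x'=k-j$. We have

$$\beta_0(j-i,k-j)=\beta_0(i,j)+\beta_0(j,k-j)-\beta_0(i,k).$$

Define two matrices by

$$\Phi_{ij}=\hat f(j-i,\theta_0+\xi(i))\,e(\beta_0(i,j)),$$

$$\Psi_{jk}=\hat g(k-j,\theta_0+\xi(j))\,e(\beta_0(j,k-j)).$$

Then

$$\hat F(k-i,\theta_0+\xi(i))=e(-\beta_0(i,k))\,(\Phi\Psi)_{ik}.\tag{5}$$

For $i\in X-X$, the relevant $j$ and $k$ lie in boxes of size $O(|X|)$. So one matrix product of dimension $O(|X|)$ gives $\hat F(\cdot,\theta)$ for every $\theta\in\theta_0+\xi(X-X)$.

*Step 4: few base frequencies suffice.* The output is supported on $|y_j|\le2L_j-2$. An inverse Fourier transform therefore recovers it from $\hat F$ on the grid

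$$\Theta=\prod_j\big(\tfrac1{4L_j}\mathbb Z/\mathbb Z\big),\qquad|\Theta|=O(|Y|).$$

Round each $\xi(x)$, $x\in X$, to a nearest grid point, and let $\Xi$ be the set of results. Suppose that all elements of $X'\subseteq X$ round to the same point, and fix $x_0\in X'$. In the original space, the $|X'||Y|$ points $x-x_0+y$, with $x\in X'$ and $y\in Y$, are distinct. By the rounding and (3), they lie in $(Y^\perp)_{O(1)}$. This set has size $O(M^\delta|Y|)$, by (T3) and the stopping rule. Hence $|X'|=O(M^\delta)$ and $|\Xi|=\Omega(|X|/M^\delta)$.

Apply (T4) in $\Theta$, with $\Xi$ in the role of $P$. For $P'$, take the $O(|X|)$ grid points within one grid step of $\xi(X-X)$ in each coordinate. We obtain

$$K=O(M^\delta|Y|/|X|)$$

base frequencies such that every grid point is $\theta_0+\xi(i)+\Delta$ modulo $1$, with $i\in X-X$ and $|\Delta_j|\le1/(4L_j)$.

The offset $\Delta$ multiplies each summand of $\hat F$ by $e(\Delta\cdot(y+y'))$. Expand this by (T1) in the variables $L_j\Delta_j$, $y_j/L_j$ and $y'_j/L_j$. Every grid value is then a combination of $\tilde O(1)$ values of the form (5). In these, $f$ and $g$ are multiplied by monomials that do not depend on the grid point.

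*Running time.* For each $x$, we need $\hat f(x,\cdot)$ and $\hat g(x,\cdot)$ at $O(K|X|)=O(M^\delta|Y|)$ frequencies. By (T2) and (4), all matrix entries together cost $\tilde O(M^{1+\delta})$. The products cost

$$\tilde O(K|X|^\omega)=\tilde O(M^{1+\delta}|X|^{\omega-2})=\tilde O(M^{\omega/2+2\delta}).$$

Multiplying by the $O(M^{2\delta})$ pairs of pieces proves the lemma. $\Box$

### A.3 Joins with complex phases

For a real $D\times D$ matrix $U$ and a positive integer $L$, let $\kappa(U)$ be the number of $a\in\mathbb Z^D$ with $|a|\le L$ and $\|Ua\|\le1/L$.

**Lemma 2.** *Fix $D$, let $M=L^D$, and suppose that $\kappa(U),\kappa(V)\le\kappa$. For any $W$, the table*

$$h(c)=\sum_{a,b\in[L]^D}f(a)\,g(b)\,e\big(a\cdot Wb+c\cdot(Ua+Vb)\big),\qquad c\in[L]^D,$$

*can be computed in time $O(\kappa^4M^{\omega/2+\varepsilon})$.*

*Proof.* Consider the Bohr set

$$G=\{(z_1,z_2)\in\mathbb Z^{D}\times\mathbb Z^{D}:\ |z_1|,|z_2|\le L,\ \ \|Uz_1-Vz_2\|\le1/L\}.$$

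By (T3), $|G|=\Omega(M)$. If two of its points agree in one component, their other components differ by an element of the 2-dilate of the set defining $\kappa(U)$ or $\kappa(V)$. Both projections of $G$ thus have fibres of size $O(\kappa)$. It follows that $|G|=O(\kappa M)$ and that both projections have size $\Omega(M/\kappa)$. We can list $G_2$ in time $\tilde O(\kappa M)$ by bucketing $Uz_1$ and $Vz_2$ modulo $1$ on a grid of step $1/L$.

By (T4), $O(\kappa)$ translates of either projection of $G_2$ cover $[L]^D$. Split $f$ using the first projection and $g$ using the second. For each of the $O(\kappa^2)$ pairs of pieces, write $a=a_0+z_1$ and $b=b_0+z'_2$. Here we choose one $z\in G_2$ for each $a$, and one $z'\in G_2$ for each $b$.

Up to terms that can be absorbed into $f$ or $g$, the phase $a\cdot Wb$ equals $\beta(z,z')=z_1\cdot Wz'_2$. By the definition of $G_2$,

$$Ua+Vb\equiv Ua_0+Vb_0+U(z_1+z'_1)+\Delta(z')\pmod 1,\qquad|\Delta(z')|\le2/L.$$

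By (T1), $e(c\cdot\Delta(z'))$ becomes a sum of $\tilde O(1)$ products of a function of $c$ and a function of $z'$.

For each product, absorb the function of $z'$ into $g$, and compute the twisted convolution $F$ on $G_2$ by Lemma 1. Up to known factors depending on $c$, it remains to evaluate $\sum_{z''}F(z'')\,e(c\cdot Uz''_1)$ for all $c$. By (T2), this takes time $\tilde O(\kappa M)$. The total is $\tilde O(\kappa^2(\kappa M)^{\omega/2+\varepsilon/2})$, which is within the stated bound. $\Box$

### A.4 Joins over a prime field

In this subsection, the exponent in $L^{O(1)}$ is an absolute constant.

*Step 1: small primes.* Fix a large integer $t$. Set $L=\lceil n^{1/t}\rceil$, $D=mt$ and $M=L^D=O(n^m)$. Write every count with $t$ digits in base $L$, extending the tables by zeros. The result is a join on $[L]^D$. For instance, digits $u$ and $v$ of counts $a_i$ and $b_j$ interact through $A_{ij}^{L^{u+v}}\bmod\ell$.

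Replace all entries of this join by their representatives in $[\ell]$, and regard it as a join over the integers. Its outputs have $O(L^2\log n)$ bits. The primes $q\in[L^3,2L^3]$ have product $2^{\Omega(L^3)}$, so the residues modulo these primes determine the outputs.

It therefore suffices to compute a join on $[L]^D$ modulo each such $q$ in time $O(L^{O(1)}M^{\omega/2+\varepsilon'})$. Taking $t$ large and $\varepsilon'$ small then gives Theorem 1.

*Step 2: making $\kappa$ small.* Let $N=q-1$, and find a generator $\gamma$ of $\mathbb F_q^*$ by exhaustive search. For a matrix $B$ without zero entries, write $B_{ij}=\gamma^{NU_{ij}}$ with $U_{ij}\in\frac1N\mathbb Z/\mathbb Z$. Set $\kappa^*(B)=\sum_\nu\kappa(\nu U)$, where $\nu$ ranges over the units modulo $N$. If $B$ has a zero entry, set $\kappa^*(B)=0$.

Consider the line

$$A_s=A+sA',\qquad B_s=B+sB',\qquad C_s=C+sC'\qquad(s\in\mathbb F_q).$$

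All entries of $A',B',C'$ equal $1$, except for the diagonals of $B'$ and $C'$. Choose those independently and uniformly from $\mathbb F_q^*$.

Fix $s\ne0$, a unit $\nu$, and an integer vector $a$ with $|a|\le L$. Suppose that $a_i\neq0$. As $u$ runs through $\frac1N\mathbb Z/\mathbb Z$, the value $\nu a_iu$ runs evenly through a subgroup of order at least $N/L\ge L$. At most a fraction $3/L$ of that subgroup lies in any arc of length $2/L$.

Each diagonal entry of $B_s$ takes any given value with probability at most $1/N$. These entries are independent, and the $i$th affects only the $i$th coordinate of the condition defining $\kappa$. So if $a$ has $j$ nonzero coordinates, the pair $(\nu,a)$ contributes to $\kappa^*(B_s)$ with probability at most $(3/L)^j$. Summing gives

$$\mathbb E\sum_{s\ne0}\kappa^*(B_s)\le N^2\Big(1+2L\cdot\frac3L\Big)^D=7^DN^2.$$

Conditioned on some of the diagonal entries, this expectation is a sum over $(s,\nu,a)$ of products of $D$ single-entry probabilities. It can be evaluated in time $O(L^{O(1)}M)$. Fixing the entries one at a time, we find deterministically a $B'$ for which the sum is at most $7^DN^2$. We choose $C'$ in the same way.

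At most $N/2$ nonzero values of $s$ now have $\kappa^*(B_s)$ or $\kappa^*(C_s)$ above $4\cdot7^DN$. At most $3D^2$ values produce a zero entry in one of the three matrices. Call the other nonzero values *good*.

Each output of the join is a polynomial in $s$ of degree at most $3D^2L^2$. For large $L$, this is less than the number of good values. It thus suffices to compute the join at the good values and interpolate to $s=0$.

*Step 3: complex phases.* Fix a good $s$. Let $W,U,V$ be obtained from $A_s,B_s,C_s$ by taking logarithms as above, and put $\varphi=a\cdot Wb+c\cdot(Ua+Vb)$. Represent the entries of $f$ and $g$ by integers in $[q]$. For each unit $\nu$, use Lemma 2 with $\kappa=O(N)$ to compute

$$H_\nu(c)=\sum_{a,b}f(a)\,g(b)\,e(\nu\varphi)$$

within $1/(4N)$.

Let $\zeta=e(1/N)$. The $H_\nu(c)$ are the conjugates of $H_1(c)\in\mathbb Z[\zeta]$. Hence the traces

$$\tau_k(c)=\sum_\nu H_\nu(c)\,\zeta^{-\nu k},\qquad k\in[N],$$

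are integers, and rounding recovers them exactly. By orthogonality, $\sum_k\tau_k(c)\zeta^k=NH_1(c)$.

Since $\gamma$ has order $N$, the map $\zeta\mapsto\gamma$ is a ring homomorphism from $\mathbb Z[\zeta]$ to $\mathbb F_q$. It sends $H_1(c)$ to the required output, which is therefore $N^{-1}\sum_k\tau_k(c)\gamma^k$.

Altogether, we make $L^{O(1)}$ calls to Lemma 2 and spend $O(L^{O(1)}M)$ further time. $\Box$

## B Proofs of Theorem 2 and its corollaries

We need an element $\gamma\in\mathbb F_\ell^*$ of order greater than a given $K=O(n)$. One exists for large $n$, because $\ell\ge n^2$. Trial division finds the $n^{o(1)}$ divisors of $\ell-1$ that are at most $K$. Only $n^{1+o(1)}$ elements have one of these orders, so testing $1,2,\dots$ finds $\gamma$ in time $n^{1+o(1)}$. We also use the standard fact that univariate interpolation takes quasi-linear time.

*Proof of Theorem 2.* The context and the ground randvars of $G_T$ have $O(n^{d(T)})$ joint values in counted form. For each, the numbers $\alpha_i$ and $r_{ij}$ are obtained by propositional elimination on the subtree grounded on at most two objects. This tree has bounded width and $O(n_T)$ nodes. It remains to evaluate (2) in time $O(n^{\frac\omega2\lceil p/3\rceil+\varepsilon})$.

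Split the sum into $2^p$ cases according to the set $I$ of cells with positive counts. A case contributes nothing if $r_{ij}\equiv0\pmod\ell$ for distinct $i,j\in I$, or if a nonempty block has no cell in $I$. In the other cases, delete the cells outside $I$, and redefine $\psi_i$ to be zero outside $\{1,\dots,n\}$. The remaining $r_{ij}$ with $i\neq j$ are invertible.

In each block $B$ that meets $I$, choose a cell $i_B\in I$. Substitute $k_{i_B}=n_B-s_B$, where $s_B$ is the sum of the other counts in the block. Each exponent $k_ik_j$ becomes an integer polynomial of degree at most two in the remaining counts. The product of the interactions is thus again of the form $\prod_{i<j}\tilde r_{ij}^{\,k_ik_j}$, times functions of single counts.

The factor $\psi_{i_B}(n_B-s_B)$ is a function of $s_B\in[pn+1]$. Take $\gamma$ of order greater than $pn$, and interpolate at the points $\gamma^{s}$ to write

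$$\psi_{i_B}(n_B-s)=\sum_{j\in[pn+1]}b_B(j)\,\gamma^{js},\qquad s\in[pn+1].$$

The new variable $j$ interacts with each remaining count $k_i$ of the block through $\gamma^{jk_i}$.

We now have an unconstrained sum of the shape (2), over at most $p$ variables in $[pn+1]$. Divide them into three groups $a,b,c$ of size $m=\lceil p/3\rceil$, padding with variables whose tables force them to zero. Tabulate the factors internal to the groups as $f(a)$, $g(b)$ and $f'(c)$, in time $n^{m+o(1)}$. The sum equals $\sum_cf'(c)h(c)$, where $h$ is a join of $f$ and $g$. Theorem 1 gives the first bound.

At the root, $d(T)=0$. The second bound follows because $\frac\omega2\lceil x/3\rceil\le\frac\omega6(x+2)<0.396x+0.8$ for every positive integer $x$. $\Box$

*Proof of Corollary 1.* After conditioning on the ground randvars, the answer is a combination of a constant number of sums (2). After clearing denominators, it is an integer of $O(n^2)$ bits. Evaluate it as above modulo the first $O(n^2)$ primes exceeding $n^2$, and apply quasi-linear Chinese remaindering. No step requires nonnegative weights. $\Box$

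*Proof of Corollary 2.* The polynomial $\sum_kF(k)z^k$ has degree at most $2n$ in each of its $d_3$ variables. Take $\gamma$ of order greater than $2n$. For $c\in[2n+1]^{d_3}$, its value at $z=(\gamma^{c_1},\dots,\gamma^{c_{d_3}})$ is

$$\sum_{a,b}F_1(a)\,F_2(b)\,R^{a,b}\,\gamma^{c\cdot\rho_1a}\,\gamma^{c\cdot\rho_2b}.$$

After padding to a common dimension, this is a join. Compute it by Theorem 1, interpolate one coordinate at a time, and discard the entries whose total count exceeds $n$. $\Box$

## C Proof of Theorem 3

Suppose that such an algorithm exists. We may assume $\varepsilon\le1$ and $C\ge2$. Let $d=w(r-1)$, and take a $k$-CNF formula with $N$ variables and $O(N^k)$ clauses.

*Encoding assignments.* Set $t=\lceil2Ck/\varepsilon\rceil$ and $b=\lceil N/(dt)\rceil$. For large $N$, choose distinct primes $q_1,\dots,q_t$ between $2^b$ and $2^{b+1}$. Let $Q$ be their product and $n=rQ$. Then $n^d=O(2^N)$.

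The model has $w$ domains of size $n$, each with one PRV $P_u(X_u)$ of range size $r$. Let $h\in\mathbb N^d$ list the counts of all values except the last value of each PRV. Read the lowest $b$ bits of the residues $h_i\bmod q_j$ as a truth assignment, ignoring surplus bits. By Chinese remaindering, every assignment arises from some $h\in[Q]^d$. Each such $h$ is feasible, because $(r-1)Q\le n$.

*Choosing the prime.* We use Linnik's theorem in quantitative form [5, Chapter 18]. For a sufficiently large absolute constant $c$, a fraction $\Omega(1/(\sqrt Q\log Q))$ of the integers below $Q^c$ that are congruent to $1$ modulo $Q$ are prime. Sampling thus finds such a prime $\ell\ge n^2$, with high probability, in time $\sqrt n\,\mathrm{poly}(N)$. Raising random elements to the power $(\ell-1)/q_j$ gives roots of unity of order $q_j$.

*Encoding clauses.* A clause depends on at most $k$ residues. By Fourier inversion over $\mathbb F_\ell$, its truth value can be written as

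$$\sum_{s=1}^K c_s\prod_{i=1}^d\lambda_{s,i}^{h_i},\qquad K\le2^{(b+1)k}=O(n^{k/t}).\tag{6}$$

Computing the coefficients takes $O(K^2)$ field operations.

For each clause, introduce Boolean ground randvars $A_0,\dots,A_K$, with factors that force $A_0=0$ and $A_K=1$. For each $s=1,\dots,K$, add:

- a factor on $(A_{s-1},A_s)$ that equals $c_s$ at $(0,1)$, $0$ at $(1,0)$, and $1$ otherwise;
- for each $u$, a parfactor on $(A_{s-1},A_s,P_u(X_u))$ that equals $\lambda_{s,i}$ when $(A_{s-1},A_s)=(0,1)$ and $P_u$ has the value counted by $h_i$, and $1$ otherwise.

In an assignment of nonzero weight, the chain switches from $0$ to $1$ exactly once. Summing it out therefore gives (6).

Finally, give the value counted by $h_i$ an independent, uniformly random weight $z_i\in\mathbb F_\ell$. Then

$$Z\equiv\sum_{h\text{ satisfying}}\mathrm{Mul}(h)\prod_iz_i^{h_i}\pmod\ell,$$

where $\mathrm{Mul}(h)$ is the number of assignments with counts $h$. It is a product of multinomial coefficients, and is nonzero modulo $\ell$ because $\ell>n$.

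If the formula is unsatisfiable, then $Z\equiv0$. Otherwise, the right-hand side is a nonzero polynomial of degree at most $wn$. By the Schwartz–Zippel lemma, it vanishes with probability at most $wn/\ell=o(1)$.

*The tree.* Attach the parfactors to a path, ordered by clause and then by $s$. Place each 1-logvar parfactor under its own DPG node. Every cluster contains at most the $w$ counted PRVs, two consecutive chain randvars and one representative randvar. The tree is thus liftable with the required lifted width, and $n_T=O(N^kn^{k/t})$.

The assumed algorithm decides satisfiability in time

$$\mathrm{poly}(N)\big(n^{Ck/t+d-\varepsilon}+\sqrt n\big)\le\mathrm{poly}(N)\cdot2^{(1-\varepsilon/(2d))N}.$$

The saving $\varepsilon/(2d)$ does not depend on $k$, which contradicts SETH. $\Box$
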